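# A short convergence proof for proximal decomposition with scaling matrices of bounded variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lenoir and Mahey proved that the proximal decomposition method, applied to a solvable maximal monotone problem in finite dimension, converges when its invertible scaling matrices $M_k$ tend to an invertible limit and the increments of $M_k^\top M_k$ are summable in norm. We give a short proof of this theorem. In suitably weighted norms, the distance from the primal-dual iterate to each solution never increases, and convergence follows from Pythagoras' theorem and one compactness argument. Under the same assumptions, a variant of the proof gives weak convergence for two maximal monotone operators in a Hilbert space.

**Keywords:** Proximal decomposition, Variable metric, Fejér monotonicity

## Introduction

The purpose of this note is to simplify the convergence theory of the separable augmented Lagrangian algorithm with adaptive scaling.

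That algorithm is an instance of the proximal decomposition method of Mahey, Oualibouch and Pham Dinh [MOD95], a form of Spingarn's method [Spi83] and of Douglas–Rachford splitting [LM79]. Lenoir and Mahey [LM07] allow a full scaling matrix to change at each iteration. Their main theorem [LM07, Proposition 7.2] gives convergence on solvable finite-dimensional problems when the matrices have an invertible limit and the associated metrics have bounded variation. Their proof follows a sequence of firmly nonexpansive maps whose fixed points move with the scaling.

Scalar parameters were treated earlier by He, Liao and Wang [HLW03], and later by Lorenz and Tran-Dinh [LT19] and Atenas et al. [ABDT25]. Combettes and Vũ [CV13] developed a general theory of quasi-Fejér sequences in variable metrics. Lorenz, Marquardt and Naldi [LMN23] analyze a related Douglas–Rachford iteration with operator-valued steps. More recently, Lin, Goulart and Furieri [LGF26] considered diagonal penalties, and Zhang, Yang and Sun [ZYS26] considered metrics that commute with the projection on the coupling subspace.

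Our proof makes no use of the regularity of the iteration maps. In the original variables, the algorithm alternates between two fixed closed sets whose intersection is the solution set. Moreover, the norm used to project at step $k$ can be multiplied by any constant without changing the algorithm. We choose these constants beforehand so that the norms decrease, and no perturbation term appears afterwards.

The ingredients are known:

- The picture of two sets comes from [MOD95].
- Fejér monotonicity of the primal-dual pairs in a fixed metric is the basis of Svaiter's proof [Sva11], which [LT19] follows.
- Weighting by products is the classical device behind the Robbins–Siegmund lemma. It is applied to metrics in the proof of [CV13, Lemma 2.3] and to distances in [LGF26, Lemma 2].

The contribution is their arrangement into a shorter, self-contained argument.

Sections 1 and 2 describe the problem and the algorithm. Section 3 contains the whole proof and compares it with earlier ones. Section 4 gives two complements that the main proof does not use.

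## 1 The primal-dual problem

Let $\mathcal H=\mathbb R^n$, let $\mathcal A$ be a subspace of $\mathcal H$, and let $T:\mathcal H\rightrightarrows\mathcal H$ be maximal monotone. We write $x=(y,u)$ for points of $\mathcal H\times\mathcal H$ and set

$$V=\mathcal A\times\mathcal A^\perp,\qquad G=\{(y,u):u\in T(y)\}.$$

The problem is to

$$\text{find } x\in V\cap G. \tag{1}$$

Both sets are closed. Indeed, by maximality, $G$ is defined by the inequalities $\langle y-y',u-u'\rangle\ge0$ for all $(y',u')\in G$.

We quote one result, which serves only to define the algorithm.

**Minty's theorem** [Min62]. *If $U$ is maximal monotone on a real Hilbert space, every vector $s$ can be written in exactly one way as $s=z+w$ with $w\in U(z)$.*

## 2 Proximal decomposition with variable scaling

### 2.1 Principle

For an invertible matrix $M$, define

$$S_M(y,u)=(My,\,M^{-\top}u).$$

This linear bijection preserves the product $\langle y,u\rangle$. It therefore maps $G$ onto the graph of a maximal monotone operator $U=M^{-\top}TM^{-1}$. It maps $V$ onto $\mathcal A_M\times\mathcal A_M^\perp$, where $\mathcal A_M=M\mathcal A$.

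Let $(P_Ms,Q_Ms)$ be the pair $(z,w)$ that Minty's theorem associates with $s$ and $U$. With $\Pi$ denoting orthogonal projection, set

$$J_M=\Pi_{\mathcal A_M}P_M+\Pi_{\mathcal A_M^\perp}Q_M.$$

### 2.2 Algorithm

Let $M_k$ be invertible matrices, and write $S_k=S_{M_k}$ and $\Lambda_k=M_k^\top M_k$.

**Algorithm 1.** Choose $x^0\in V$. Given $x^k=(y^k,u^k)$, compute:

1. $s^k=M_ky^k+M_k^{-\top}u^k$.
2. $\tilde x^{k+1}=(\tilde y^{k+1},\tilde u^{k+1})=S_k^{-1}\big(P_{M_k}s^k,\ Q_{M_k}s^k\big)$, a point of $G$.
3. $x^{k+1}=S_k^{-1}\big(\Pi_{\mathcal A_{M_k}}P_{M_k}s^k,\ \Pi_{\mathcal A_{M_k}^\perp}Q_{M_k}s^k\big)$, a point of $V$.

This is Algorithm 6 of [LM07], after correcting a misprint in its step 5: the pair to be scaled back is the projected one.

**Assumption 2.1.** *Problem (1) has a solution, $M_k$ converges to an invertible limit $M$, and*

$$\sum_{k=0}^\infty\|\Lambda_{k+1}-\Lambda_k\|<\infty.$$

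**Remark 2.1.** These are the hypotheses of [LM07, Section 7], where solvability is assumed tacitly. Solvability is necessary for $J_M$ to have a fixed point. Indeed, $J_Ms=s$ gives $\Pi_{\mathcal A_M^\perp}P_Ms+\Pi_{\mathcal A_M}Q_Ms=0$. The two terms are orthogonal, so both vanish, and $S_M^{-1}(P_Ms,Q_Ms)$ solves (1).

## 3 Convergence analysis

### 3.1 Decreasing norms

**Lemma 3.1.** *Under Assumption 2.1, there are $a>0$ and positive numbers $c_k\to1$ such that the norms defined by $\|x\|_k^2=c_k\|S_kx\|^2$ satisfy*

$$a\|x\|^2\le\|x\|_{k+1}^2\le\|x\|_k^2\qquad\text{for all }x\text{ and }k. \tag{2}$$

*Proof.* We have $\|S_kx\|^2=\langle x,W_kx\rangle$ with $W_k=\operatorname{diag}(\Lambda_k,\Lambda_k^{-1})$. The inverses $W_k^{-1}$ converge, so $W_k\succeq aI$ for some $a>0$ and all $k$. Since

$$\Lambda_{k+1}^{-1}-\Lambda_k^{-1}=\Lambda_{k+1}^{-1}(\Lambda_k-\Lambda_{k+1})\Lambda_k^{-1},$$

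the numbers $\eta_k=\|W_{k+1}-W_k\|/a$ are summable. Also $W_{k+1}\preceq W_k+a\eta_kI\preceq(1+\eta_k)W_k$. Thus $c_k=\prod_{j\ge k}(1+\eta_j)$ tends to $1$, and $aI\preceq c_{k+1}W_{k+1}\preceq c_kW_k$. □

### 3.2 One iteration

**Lemma 3.2.** *With these norms, every $x^*\in V\cap G$ satisfies*

$$\|x^{k+1}-x^*\|_k^2+\|\tilde x^{k+1}-x^{k+1}\|_k^2=\|\tilde x^{k+1}-x^*\|_k^2\le\|x^k-x^*\|_k^2. \tag{3}$$

*Proof.* By step 3, $x^{k+1}$ is the orthogonal projection of $\tilde x^{k+1}$ on $V$ for the norm $\|\cdot\|_k$. The equality is therefore Pythagoras' theorem.

For the inequality, put

$$(z,w)=S_k(x^k-x^*),\qquad(\tilde z,\tilde w)=S_k(\tilde x^{k+1}-x^*). \tag{4}$$

Steps 1 and 2 give $\tilde z+\tilde w=z+w$. Monotonicity of $T$ gives $\langle\tilde z,\tilde w\rangle\ge0$, and $x^k-x^*\in V$ gives $\langle z,w\rangle=0$. Hence

$$\|\tilde z\|^2+\|\tilde w\|^2\le\|\tilde z+\tilde w\|^2=\|z+w\|^2=\|z\|^2+\|w\|^2. \tag{5}$$

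Multiply by $c_k$. □

### 3.3 Global convergence

**Theorem 3.1** ([LM07, Proposition 7.2]). *Let $\mathcal H=\mathbb R^n$ and let Assumption 2.1 hold. Then the sequence $x^k$ of Algorithm 1 converges to a solution of (1), and $s^k$ converges to a fixed point of $J_M$.*

*Proof.* For any solution $x^*$, put $d_k(x^*)=\|x^k-x^*\|_k^2$. By (2) and (3),

$$d_{k+1}(x^*)+a\|\tilde x^{k+1}-x^{k+1}\|^2\le d_k(x^*). \tag{6}$$

So $d_k(x^*)$ is nonincreasing and convergent. It follows that $x^k$ is bounded and $\tilde x^k-x^k\to0$.

Let $x^\infty=(y^\infty,u^\infty)$ be a cluster point of $x^k\in V$. It is also a cluster point of $\tilde x^k\in G$. Both sets are closed, so $x^\infty$ is a solution, and $d_k(x^\infty)$ is nonincreasing. Since

$$a\|x^k-x^\infty\|^2\le d_k(x^\infty)\le\|x^k-x^\infty\|_0^2,$$

this monotone sequence has infimum $0$, and $x^k\to x^\infty$.

Finally, $s^k\to s^\infty=My^\infty+M^{-\top}u^\infty$. Because $x^\infty\in G$, these two terms are $P_Ms^\infty$ and $Q_Ms^\infty$. Because $x^\infty\in V$, they lie in $\mathcal A_M$ and $\mathcal A_M^\perp$ respectively. Hence $J_Ms^\infty=s^\infty$. □

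**Remark 3.1.** The proof concerns a single run of the algorithm. The matrices may therefore depend on earlier iterates, as in the adaptive rules of [LM07], provided that Assumption 2.1 holds along the run.

### 3.4 Comparison with earlier proofs

| Task | In [LM07] | Here |
|---|---|---|
| One-step estimate | Firm nonexpansiveness of $J_{M_k}$, quoted and applied at moving fixed points | Pythagoras and line (5) |
| Change of metric | Perturbed inequality between consecutive errors | Norms chosen once, in Lemma 3.1 |
| Boundedness | Separate lemma using partial products | Monotonicity of $d_k$ |
| Vanishing residual | Summation with error terms | $d_k-d_{k+1}\to0$ |
| Cluster points are solutions | Graphical convergence of $J_{M_k}$ | $V$ and $G$ are closed |
| Whole sequence converges | Second product estimate and an $\varepsilon$-argument | Monotonicity of $d_k$ |

The shortest other route known to us is to check the hypotheses of [CV13, Theorem 3.3]. This requires a one-step estimate, a comparison of consecutive metrics and an identification of the cluster points. It then relies on a lemma on perturbed recursions and on the quasi-Fejér theory itself (Lemma 2.2, Proposition 3.2 and Theorem 3.3 there). With decreasing norms, that second layer is unnecessary.

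The other approaches also need auxiliary results that are absent here:

- [LT19] uses a boundedness lemma, a summation with error terms, a quoted closure theorem and quasi-Fejér convergence.
- [LMN23] uses a degenerate proximal point reformulation, uniform Lipschitz bounds on block resolvents and a lemma on perturbed recursions.
- [ABDT25] uses maps between fixed-point sets and a parametric demiclosedness principle.

These three papers treat two general operators in a Hilbert space. Section 4.1 shows that the present argument remains short in that setting.

## 4 Two complements

### 4.1 Hilbert spaces and two operators

In this subsection $\mathcal H$ is a real Hilbert space. The $M_k$ and $M$ are bounded invertible operators, $\top$ denotes the adjoint, and $M_k\to M$ means convergence in operator norm. Let $B$ be a second maximal monotone operator, and redefine

$$V=\{(y,u):-u\in B(y)\}.$$

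Replace step 3 by the following step, which is well defined by Minty's theorem.

3′. Let $x^{k+1}$ be the point of $V$ such that
$$M_ky^{k+1}-M_k^{-\top}u^{k+1}=M_k\tilde y^{k+1}-M_k^{-\top}u^k.$$

For $M_k=t_k^{-1/2}I$, this is the Douglas–Rachford iteration of [LT19].

If $B$ is the normal cone operator of a closed subspace $\mathcal A$, then $V=\mathcal A\times\mathcal A^\perp$ and step 3′ coincides with step 3. Indeed, its right-hand side equals both $P_{M_k}s^k-M_k^{-\top}u^k$ and $M_ky^k-Q_{M_k}s^k$. Its components in $\mathcal A_{M_k}$ and $\mathcal A_{M_k}^\perp$ are therefore $\Pi_{\mathcal A_{M_k}}P_{M_k}s^k$ and $-\Pi_{\mathcal A_{M_k}^\perp}Q_{M_k}s^k$.

**Proposition 4.1.** *In this setting, under Assumption 2.1, $x^k$ converges weakly to a point of $V\cap G$. In the case of a closed subspace, $s^k$ converges weakly to a fixed point of $J_M$.*

*Proof.* Lemma 3.1 holds with the same proof. Fix $x^*\in V\cap G$, keep the notation (4), and put $(z',w')=S_k(x^{k+1}-x^*)$. Then

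$$\tilde z+\tilde w=z+w,\qquad z'-w'=\tilde z-w,\qquad\langle z',w'\rangle\le0\le\langle\tilde z,\tilde w\rangle.$$

Consequently

$$\|z'\|^2+\|w'\|^2\le\|\tilde z-w\|^2=\|z\|^2+\|w\|^2-\|\tilde z-z\|^2-2\langle\tilde z,\tilde w\rangle.$$

Multiply by $c_k$, and use (2) and $\tilde w-w=z-\tilde z$. This gives

$$d_{k+1}(x^*)+\tfrac a2\|\tilde x^{k+1}-x^k\|^2\le d_k(x^*).$$

As before, $d_k(x^*)$ converges, $x^k$ is bounded, and $\tilde x^{k+1}-x^k\to0$.

Write $q(y,u)=\langle y,u\rangle$. For $g\in G$ and $v\in V$, monotonicity gives $q(\tilde x^{k+1}-g)\ge0\ge q(x^k-v)$. Since $q$ is uniformly continuous on bounded sets,

$$\liminf_k\,\big[q(x^k-g)-q(x^k-v)\big]\ge0.$$

The bracket is a continuous affine function of $x^k$. Every weak subsequential limit $x$ therefore satisfies

$$\inf_{g\in G}q(x-g)\ \ge\ \sup_{v\in V}q(x-v).$$

By maximal monotonicity, the left side is zero if $x\in G$ and negative otherwise. Likewise, the right side is zero if $x\in V$ and positive otherwise. Hence $x\in V\cap G$.

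Let $x$ and $x'$ be two such limits, and let $W\succeq aI$ be the norm limit of $c_kW_k$. Since $d_k(x)-d_k(x')$ converges, so does $\langle x^k,W(x-x')\rangle$. Passing to the limit along the two subsequences gives $\langle x-x',W(x-x')\rangle=0$, so $x=x'$. Thus $x^k$ converges weakly. The assertion on $s^k$ follows as in Theorem 3.1. □

**Remark 4.1.** For a fixed metric, the one-step inequality above is Svaiter's [Sva11]. The property of weak limits is known [Bau09, Sva11], and its proof here is the Fitzpatrick function argument written out. The last paragraph is Opial's argument [Opi67]. Strong convergence can fail in infinite dimension, even for a subspace and $M_k=I$ [BC20].

### 4.2 Convergence rate under optimal scaling

Line (5) also gives the rates obtained under optimal scaling in [LM07, Sections 5.4 and 6.4]. Return to the setting of Sections 1 and 2. Denote the output of step 3 by $\bar x^{k+1}$, and consider the relaxed iteration

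$$x^{k+1}=\alpha_kx^k+(1-\alpha_k)(2\bar x^{k+1}-x^k),\qquad0\le\alpha_k\le1. \tag{7}$$

Its iterates remain in $V$. Algorithm 1 is the case $\alpha_k=\frac12$.

**Proposition 4.2.** *Suppose that $M_k\to M$ with $M$ invertible, and that the sequence (7) converges to a solution $x^*=(y^*,u^*)$. Suppose also that $T$ has derivative $M^\top M$ at $y^*$, that is,*

$$u-u^*=M^\top M(y-y^*)+o(\|y-y^*\|)\quad\text{as }y\to y^*,\ \text{uniformly in }u\in T(y).$$

*Then*

$$x^{k+1}-x^*=\alpha_k(x^k-x^*)+o(\|x^k-x^*\|).$$

*Proof.* Use the notation (4). By (5), $\tilde y^{k+1}-y^*=O(\|x^k-x^*\|)$. Since $\Lambda_k\to M^\top M$,

$$\tilde z-\tilde w=M_k^{-\top}\big[\Lambda_k(\tilde y^{k+1}-y^*)-(\tilde u^{k+1}-u^*)\big]=o(\|x^k-x^*\|).$$

Let $\Pi$ and $\Pi^\perp$ be the projections on $\mathcal A_{M_k}$ and $\mathcal A_{M_k}^\perp$. We have $z=\Pi(\tilde z+\tilde w)$ and $w=\Pi^\perp(\tilde z+\tilde w)$. Hence

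$$S_k(2\bar x^{k+1}-x^k-x^*)=(2\Pi\tilde z-z,\ 2\Pi^\perp\tilde w-w)=\big(\Pi(\tilde z-\tilde w),\ -\Pi^\perp(\tilde z-\tilde w)\big).$$

The maps $S_k^{-1}$ are uniformly bounded, so $2\bar x^{k+1}-x^k-x^*=o(\|x^k-x^*\|)$. Substitute this in (7). □

Under these hypotheses, Algorithm 1 has asymptotic rate $\frac12$, and (7) is superlinear if $\alpha_k\to0$. For Algorithm 1 under Assumption 2.1, Theorem 3.1 supplies the convergence of the sequence. For other choices of $\alpha_k$, convergence is a hypothesis, as it is in [LM07].
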